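\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\nc}{\mathrm{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eos}{\hfill$\square$}

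\begin{document}

\title{Equilibrium seeking algorithms that converge on linear problems are preconditioned Forward-Backward methods up to relaxation and local filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the preconditioned forward-backward (pFB) design for generalized Nash equilibrium seeking is complete. Take any time-invariant splitting algorithm, with any finite memory, that calls the pseudo-gradient and each resolvent once per iteration. Suppose only that it converges whenever the monotone operators are linear. Then, after an arbitrarily small relaxation, it becomes a pFB method, with symmetric preconditioner and possibly over-relaxed backward step, once a suitable scalar moving average is applied to the input and the output of each operator. The filtering does not change the iterates on affine problems and needs no extra communication. The filtered algorithm converges on every solvable nonlinear problem, while the original one may cycle. This extends Dahlquist's equivalence of A-stability and G-stability to any number of coupled operators. For strongly monotone problems, we also characterize by a linear matrix inequality the best linear rate of all deterministic methods, and we construct pFB methods that come arbitrarily close to it.
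\end{abstract}

\section{Introduction}
In an aggregative game, the cost of each agent depends on its own decision and on the average decision of the population. When the agents also share limited resources, as in demand side management and congestion control, the usual solution concept is the variational generalized Nash equilibrium (GNE) \cite{FK}. Projected-gradient algorithms compute it by combining evaluations of the pseudo-gradient, local projections and linear operations.

Yi and Pavel \cite{YP} designed such algorithms as preconditioned forward-backward (pFB) methods, in the spirit of primal-dual splitting \cite{HY,Condat,Vu}. Belgioioso and Grammatico \cite{BG} turned this idea into a design procedure for aggregative games. They also observed that the asymmetric projection algorithm of \cite{Pac}, conceived in a different way, is a pFB method with a symmetric preconditioner. The design has since been extended to networked and to merely monotone games \cite{GP,BG2}, and hidden preconditioners have been found in many other splitting methods \cite{BCLN}.

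These findings concern particular algorithms. They do not tell whether a designer who considers only pFB methods is missing something. General results are available for minimal memory. Ryu \cite{Ryu} proved that Douglas--Rachford splitting is the only unconditionally convergent scheme with two resolvent calls and one stored vector. For more operators, \AA kerman et al.\ \cite{ACGN}, building on \cite{MBG}, described all the schemes with minimal memory that are assumed to be averaged. For arbitrary memory, one can search for a quadratic Lyapunov function of a given algorithm \cite{LRP,UBTG}, and convergent optimization algorithms are known to contain an internal model \cite{MSJI}.

As for optimal design, the case of one operator is well understood \cite{SE,PR}. With several operators, rates have been optimized within given families of algorithms \cite{BB,BR,BRT}, or by nonconvex search and alternating semidefinite programs \cite{MSJI}.

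In this paper, we prove that the pFB design is complete in two senses. The main contribution is Theorem \ref{th:main}, which covers any number of operators and any finite memory. It states that some over-relaxation of an algorithm converges on all \emph{linear} problems if and only if the algorithm has a \emph{twin} that is a pFB method. A twin is obtained by scalar filtering around each operator, and it reproduces the original iterates on all affine problems. Thus, an algorithm can be designed by linear analysis alone, and then be given a global nonlinear guarantee. The filters are indispensable (Proposition \ref{pr:cycle}). Second, Theorem \ref{th:rate} determines the exact optimal rate on strongly monotone problems, among all deterministic methods with given oracles and order of calls, and shows that pFB methods achieve every larger rate. To the best of our knowledge, both theorems are new.

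We borrow several ideas. Twins are modeled on the one-leg methods of Dahlquist \cite{Dahl}, who proved the analogous equivalence for multistep integrators with one operator. Frequency-dependent weights and their spectral factors come from the theory of the structured singular value \cite{PD}, where it is also known that the weights become exact under replication \cite{BFT}. The metric is an available storage in the sense of Willems \cite{Wil}. The usual construction of finite-dimensional weights needs a strict stability margin, which is absent here at frequency zero. Overcoming this (Lemmas \ref{le:zero} and \ref{le:filter}) is the core of our proof, and it is where the symmetry observed in \cite{BG} emerges. Theorem \ref{th:rate} uses an indefinite least-squares update \cite{HSK} and a resisting oracle \cite{NY}.

\subsection*{Basic notation}
We write $\col(\cdot)$ for vertical stacking, $X^*$ for the conjugate transpose and $X^\dagger$ for the pseudo-inverse. Variables may be matrices with $r$ columns. For them, $\ip{v}{v'}:=\mathrm{tr}(v^*v')$, $\norm{v}^2:=\ip{v}{v}$ and $\norm{v}_P^2:=\ip{v}{Pv}$, and $v_i$ is the $i$-th block of rows. For coefficient matrices, $\norm{\cdot}$ is the spectral norm. A matrix is Schur if its eigenvalues lie in the open unit disc.

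\subsection*{Operator theoretic definitions}
$\nc_\Omega$ is the normal cone operator of $\Omega$. A mapping $F$ is $\beta$-cocoercive if $\ip{Fx-Fx'}{x-x'}\ge\beta\norm{Fx-Fx'}^2$ for all $x,x'$. The relaxations of a mapping $T$ are $T_\theta:=\Id+\theta(T-\Id)$, $\theta>0$. Given $P\succ0$, we say that $T$ is averaged in the $P$-norm, with margin $c>0$, if for all $z,z'$
\[
\norm{Tz-Tz'}_P^2+c\,\norm{(z-Tz)-(z'-Tz')}_P^2\le\norm{z-z'}_P^2 .
\]
We use the following facts from \cite[Ch.~4, 5, 23]{BC}. If $T$ has margin $c$, then $T_\theta$ is averaged for $\theta<1+c$. A composition of averaged mappings is averaged, with a margin that depends only on theirs. In finite dimension, the iterates of an averaged mapping with a fixed point converge to a fixed point. The averaged mappings are the relaxations, with $\theta<2$, of the resolvents of maximally monotone operators.

\section{Generalized aggregative games}\label{sec:game}
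Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\R^n$ to minimize $J_i(\bx)=f_i(x_i,\frac1N\sum_jx_j)$, subject to the shared constraint $A\bx\le b$. Here $\bx:=\col(x_1,\dots,x_N)$ and $A=[A_1,\dots,A_N]\in\R^{m\times nN}$ is nonzero. Let $\boldsymbol\Omega:=\prod_i\Omega_i$.

\begin{standing}[Convexity]
Each $J_i$ is convex and continuously differentiable in $x_i$, each $\Omega_i$ is compact and convex, and Slater's condition holds.\eos
\end{standing}

\begin{standing}[Cocoercivity]
The pseudo-gradient $F:=\col(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$ is $\beta$-cocoercive on $\R^{nN}$, for some $\beta>0$.\eos
\end{standing}

The second assumption holds if $F$ is strongly monotone and Lipschitz continuous, as in \cite{BG}. The variational GNE exist, and they are the $\bx$-components of the solutions to the Karush--Kuhn--Tucker (KKT) inclusion \cite{FK,BG}
\begin{equation}\label{eq:kkt}
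0\in\mc A(\bo)+\mc B(\bo),\qquad
\mc A(\bo):=\begin{bmatrix}F(\bx)\\0\end{bmatrix},\quad
\mc B(\bo):=\begin{bmatrix}\nc_{\boldsymbol\Omega}(\bx)+A^\top\lambda\\ \nc_{\R^m_{\ge0}}(\lambda)+b-A\bx\end{bmatrix},
\end{equation}
where $\bo=\col(\bx,\lambda)$. The pFB method of \cite{BG} is
\begin{equation}\label{eq:pfb}
\bo^{k+1}=(\Id+\Phi^{-1}\mc B)^{-1}\circ(\Id-\Phi^{-1}\mc A)(\bo^k),\qquad
\Phi=\begin{bmatrix}\boldsymbol\alpha^{-1}&-A^\top\\-A&\gamma^{-1}I\end{bmatrix},
\end{equation}
where the diagonal matrix $\boldsymbol\alpha$ and the scalar $\gamma$ contain the step sizes. Its convergence proof uses only that the forward step and the backward step are averaged in the $\Phi$-norm.

\section{Splitting algorithms as linear systems in feedback with nonexpansive mappings}

\subsection{Coupled inclusions}
We work with a class of problems that contains \eqref{eq:kkt}. Let $M_i:\R^{\nu_i}\rightrightarrows\R^{\nu_i}$, $i=1,\dots,p$, and $\nu:=\sum_i\nu_i$. For $i$ in a set $\mc F$ of \emph{forward} indices, $M_i$ is everywhere defined and $\beta_i$-cocoercive, with $\beta_i>0$, and is evaluated directly. For the other, \emph{backward}, indices, $M_i$ is maximally monotone and is accessed through $(\Id+\gamma_iM_i)^{-1}$, with $\gamma_i>0$; we then set $\beta_i:=0$.

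A \emph{coupling} is a $\nu$-dimensional subspace $\mc S\subset\R^\nu\times\R^\nu$ such that $\ip yu\le0$ for all $(y,u)\in\mc S$. The problem is to
\begin{equation}\label{eq:prob}
\text{find }(y,u)\in\mc S\ \text{ such that }\ u_i\in M_i(y_i)\ \text{ for all } i .
\end{equation}

\begin{definition}
The coupling is \emph{lossless} if $\ip yu=0$ on $\mc S$. It is \emph{connected} if any numbers $w_i\ge0$ such that $\sum_iw_i(\ip{y_i}{u_i}-\beta_i\norm{u_i}^2)\le0$ on $\mc S$ are all equal.\eos
\end{definition}

For the game, we take $p=N+2$, $\mc F=\{1\}$, $M_1=F$, $M_{i+1}=\nc_{\Omega_i}$, $M_p=\nc_{\R^m_{\ge0}}+b$, and let $\mc S$ consist of the pairs
\begin{equation}\label{eq:Sgame}
y=\col(\bx,\bx,\lambda),\qquad u=\col(g,\,-g-A^\top\lambda,\,A\bx),
\end{equation}
with $\bx,g,\lambda$ free. Then \eqref{eq:prob} is \eqref{eq:kkt}, and the coupling is lossless. The weighted sum in the definition equals
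\[
\textstyle -w_1\beta\norm g^2+\sum_i\ip{x_i}{(w_1-w_{i+1})g_i+(w_p-w_{i+1})A_i^\top\lambda}.
\]
If it is nonpositive, the coefficient of each $x_i$ vanishes, so the coupling is connected. In the same way, the problem $0\in\sum_iM_i(x)$ has the lossless connected coupling $\{y_1=\dots=y_p,\ \sum_iu_i=0\}$.

Next, we change coordinates from $(y_i,u_i)$ to a \emph{query} $q_i$ and an \emph{answer} $a_i$:
\[
(q_i,a_i):=\frac{(y_i,\;y_i-2\beta_iu_i)}{\sqrt{2\beta_i}}\ \ \text{if }i\in\mc F,\qquad
(q_i,a_i):=\frac{(y_i+\gamma_iu_i,\;y_i-\gamma_iu_i)}{\sqrt{2\gamma_i}}\ \ \text{if }i\notin\mc F .
\]
In both cases,
\begin{equation}\label{eq:energy}
\norm{q_i}^2-\norm{a_i}^2=2\big(\ip{y_i}{u_i}-\beta_i\norm{u_i}^2\big).
\end{equation}
By \eqref{eq:energy} and Minty's theorem, the inclusion $u_i\in M_i(y_i)$ reads as $a_i=R_i(q_i)$ with $R_i$ nonexpansive and everywhere defined, and every such $R_i$ arises in this way. Evaluating $R_i$ costs one forward or backward call. On $\mc S$ we have $\norm q\le\norm a$. Hence $\mc S=\{q=Sa\}$ for a matrix $S$ with $\norm S\le1$, and \eqref{eq:prob} becomes $a=R(Sa)$, where $R$ acts as $R_i$ on the $i$-th block.

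We call \emph{weight} a real matrix $W=\diag(w_1I_{\nu_1},\dots,w_pI_{\nu_p})$. Connectedness says that the only weights $W\succeq0$ with $W\succeq S^\top WS$ are the multiples of $I$.

\subsection{Algorithms and the linear test}
An \emph{algorithm} keeps a state $z$ of any finite dimension, calls each operator once per iteration, in the order $1,\dots,p$, and otherwise performs fixed linear operations:
\begin{equation}\label{eq:alg}
q^k=\sC z^k+\sD a^k,\qquad a_i^k=R_i(q_i^k),\qquad z^{k+1}=\sA z^k+\sB a^k=:T(z^k).
\end{equation}
The matrices are real, and $\sD$ is strictly block lower triangular, so $z^k$ determines $a^k$. Parallel calls correspond to zero blocks of $\sD$. The transfer matrix is $G(\zeta):=\sC(\zeta I-\sA)^{-1}\sB+\sD$. The relaxation $T_\theta$ is again an algorithm, with transfer matrix $G(1+(\zeta-1)/\theta)$.

The algorithm is \emph{consistent} if $I-\sA$ is invertible and $G(1)=S$. Equivalently, for all $R$, the map $z\mapsto(q,a)$ is a bijection between the fixed points of $T$ and the solutions of \eqref{eq:prob}. Indeed, under consistency the inverse map is $z=(I-\sA)^{-1}\sB a$, and the converse follows by taking the $R_i$ constant. The method \eqref{eq:pfb} is a consistent algorithm.

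As is customary \cite{Ryu}, the same formulas are used in every dimension. An \emph{instance of order $r$} is a family of nonexpansive mappings $R_i$ on $\R^{\nu_i\times r}$, with all coefficient matrices acting from the left. For the game, this replaces $A$ by $A\otimes I_r$. The instance is linear (affine) if all $R_i$ are.

\begin{definition}[Linear test]
An algorithm \emph{passes the linear test} if $(z^k)$ converges for every linear instance, of every order, and every $z^0$. It is \emph{uniformly averaged} if $T$ is averaged on every instance, with the same matrix $P\succ0$ and the same margin.\eos
\end{definition}

\section{Completeness of the preconditioned Forward-Backward design}

\subsection{Twins: Design procedure}
We first define pFB methods on a general state space, by the properties that \cite{BG} uses to prove convergence.

\begin{definition}[pFB method]\label{def:pfb}
Let $\mc F=\{1\}$ and $\beta:=\beta_1$. An algorithm is a \emph{pFB method} if there are matrices $\Phi=\Phi^\top\succ0$ and $C$, with $C\Phi^{-1}C^\top\prec2\beta I$, such that on every instance
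\[
\col(T(z),0)=\mc V\circ(\Id-\Phi^{-1}\mc A)(\col(z,0)),\qquad \mc A:=C^\top M_1(C\,\cdot).
\]
Here the zero block may be empty, and the backward step $\mc V$ consists of fixed linear operations and one call to each resolvent, and is averaged in the $\Phi$-norm with a margin independent of the instance.\eos
\end{definition}

The forward step is averaged too. Indeed, by cocoercivity, it reduces the squared $\Phi$-distance of two points by at least $\ip{e}{(2\beta I-C\Phi^{-1}C^\top)e}$, where $e$ is the difference of the two values of $M_1$. Hence pFB methods are uniformly averaged. With the step sizes of \cite{BG}, the method \eqref{eq:pfb} fits the definition with $C=[I\ \ 0]$.

In general, $\mc V$ is a relaxed resolvent, with relaxation in $(0,2)$, rather than a resolvent. This freedom is needed to cover, for example, the over-relaxed projected-gradient method. For $F=0$ and $\Omega=\{0\}$, that method has a negative eigenvalue, which no resolvent has.

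A \emph{filter} is a function $c_i(\zeta)=\sum_{j=0}^\ell c_{ij}\zeta^{-j}$ with real coefficients, $c_{i0}\ne0$, $c_i(1)=1$, and no zeros in $|\zeta|\ge1$. Given one filter per operator, the corresponding \emph{twin} of \eqref{eq:alg} is the following iteration. Its state consists of $z^k$ and the last $\ell$ pairs $(q,a)$.

\begin{center}
\begin{minipage}{0.85\columnwidth}
\hrule\smallskip
\textit{Algorithm 1}: Twin of \eqref{eq:alg}
\smallskip\hrule
\begin{align*}
q^k&=\sC z^k+\sD a^k\\
a_i^k&=\textstyle c_{i0}^{-1}\Big[R_i\big(\sum_{j=0}^\ell c_{ij}\,q_i^{k-j}\big)-\sum_{j=1}^\ell c_{ij}\,a_i^{k-j}\Big]\\
z^{k+1}&=\sA z^k+\sB a^k
\end{align*}
\hrule
\end{minipage}
\end{center}

In the original coordinates, the twin replaces $u_i^k\in M_i(y_i^k)$ by $\sum_jc_{ij}u_i^{k-j}\in M_i(\sum_jc_{ij}y_i^{k-j})$. The filter is run by whoever evaluates $M_i$. The number of calls, their step sizes and the communication pattern do not change.

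\begin{lemma}\label{le:twin}
A twin of a consistent algorithm is a consistent algorithm with transfer matrix $cGc^{-1}$, where $c:=\diag(c_iI_{\nu_i})$. Its state matrix is Schur if $\sA$ is. On an affine instance, if the initially stored pairs satisfy $a=R(q)$, then so do all later pairs, and the twin generates the same sequence $(z^k)$ as \eqref{eq:alg}.\eos
\end{lemma}
\begin{proof}
The queries and answers of the twin are the filtered signals $cq$ and $ca$. This gives the transfer matrix, whose value at $\infty$ has the block pattern of $\sD$ and whose value at $1$ is $S$. If the state is ordered as (stored $a$, $z$, stored $q$), the state matrix is block triangular. Its diagonal blocks are the companion matrices of the filters, which are Schur, then $\sA$, then a nilpotent shift. Finally, if $R_i$ is affine, then $c_i(1)=1$ shows that $e_i^k:=a_i^k-R_i(q_i^k)$ obeys
\begin{equation}\label{eq:e}
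\textstyle\sum_{j=0}^\ell c_{ij}\,e_i^{k-j}=0 .
\end{equation}
So $e^k$ remains zero if it starts at zero.
\end{proof}

We can now state our main result.

\begin{theorem}[Completeness of the pFB design]\label{th:main}
Let the coupling be lossless and connected, and let $T$ be a consistent algorithm. The following are equivalent:
\begin{enumerate}[(i)]
\item $T_\theta$ passes the linear test for some $\theta>1$;
\item $T$ has a uniformly averaged twin.
\end{enumerate}
If $\mc F=\{1\}$, as for the game in Section \ref{sec:game}, they are also equivalent to:
\begin{enumerate}[(i)]
\item[(iii)] $T$ has a twin that is a pFB method.\eos
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:pf1}.
\end{proof}

\begin{corollary}[Global convergence]\label{co:conv}
Let the coupling be lossless and connected, let a consistent algorithm $T$ pass the linear test, and let $\theta\in(0,1)$. Then $T_\theta$ has a twin that converges, from every initial state, to a solution of every solvable instance, with fixed-point residual $o(1/\sqrt k)$. For the coupling \eqref{eq:Sgame}, this twin is a pFB method and it converges to a variational GNE. The filters and the preconditioner do not depend on the costs, on the sets $\Omega_i$, or on $b$.\eos
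\end{corollary}
\begin{proof}
Apply Theorem \ref{th:main} to $T_\theta$, noting that $(T_\theta)_{1/\theta}=T$. The residuals of an averaged iteration with a fixed point are nonincreasing and square summable, hence $o(1/\sqrt k)$.
\end{proof}

The proof of Theorem \ref{th:main} yields the following procedure, in which step 2 is a convex feasibility problem.

\begin{center}
\begin{minipage}{0.85\columnwidth}
\hrule\smallskip
\textit{Design procedure}
\smallskip\hrule\medskip
\begin{enumerate}[1.]
\item Choose any consistent algorithm that passes the linear test, and relax it slightly.
\item Find a weight $W(\omega)\succ0$, polynomial in $\cos\omega$, with $W(0)=I$, that satisfies \eqref{eq:W}.
\item Factor $w_i(\omega)=|c_i(e^{\ii\omega})|^2$ and run Algorithm 1.
\end{enumerate}
\smallskip\hrule
\end{minipage}
\end{center}

\begin{remark}[Scope]
The linear test replaces the normal cones by arbitrary linear maximally monotone operators, including nonsymmetric ones. Every pFB method passes it. A method that converges only because some operators are subdifferentials is outside the scope of Theorem \ref{th:main}. So are methods that call an operator twice per iteration, or that evaluate the costs at agent-dependent estimates of the aggregate. The filters depend on the matrices in \eqref{eq:alg}, and we give no bound on their length.\eos
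\end{remark}

\subsection{The filters cannot be omitted}
An algorithm that satisfies (i) need not converge itself, even for one agent with a scalar decision.

\begin{proposition}\label{pr:cycle}
There is a consistent algorithm for $0\in F(x)+\nc_\Omega(x)$, with $\beta=1$, that satisfies Theorem \ref{th:main}(i) and has an orbit of period $5$ for $\Omega=[0,1]$ and some strongly monotone, $1$-cocoercive $F:\R\to\R$.\eos
\end{proposition}
\begin{proof}
Start from the uniformly averaged method $x^{k+1}=\proj_\Omega(x^k-u^k)$, $u^k=F(x^k)$. Our algorithm is its twin with $c_2=1$ and with $c_1(\zeta)$ proportional to $1-2\varrho\cos(4\pi/5)\zeta^{-1}+\varrho^2\zeta^{-2}$, where $\varrho\in(0,1)$.

On a linear instance, use the coordinates (stored $e$, $x$, stored $q$), with $e$ as in \eqref{eq:e}. The iteration matrix is block triangular. Its middle block is uniformly averaged, and the other two diagonal blocks are Schur with eigenvalues independent of the instance. These properties survive a small over-relaxation, so (i) holds.

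Let $\chi:=e^{2\pi\ii/5}$ and, for a $5$-periodic sequence, let $\hat x:=\sum_{k=0}^4x^k\chi^{-k}$. The nonnegative combinations of $\chi^{-1},\dots,\chi^{-4}$ cover $\mathbb C$. So, for small $t>0$, there is a $5$-periodic sequence in $[0,1]$ with $x^0=0$ and $\hat x=t/(1-\frac12\chi^{-1})$. Set $u^k:=x^k-x^{k+1}$ for $k=0,\dots,3$ and $u^4:=x^4+t$. Then $x^{k+1}=\proj_\Omega(x^k-u^k)$ for all $k$, and
\[
\hat u=(1-\chi)\hat x+t\chi=\tfrac12\hat x .
\]
As $\varrho\to1$, we have $c_1(\chi^{\pm2})\to0$ and $c_1(\chi)\to\kappa\chi^{-1}$ for some $\kappa>0$. The filtered pairs $((c_1x)^k,(c_1u)^k)$ therefore tend to five points on a line of slope $\frac12$. Up to a common shift, their abscissas are $\frac{2\kappa}5\mathrm{Re}(\hat x\chi^{k-1})$. These are distinct, because $0<|\arg\hat x|\le\pi/6$, so that $\arg\hat x$ is not a multiple of $\pi/5$. For $\varrho$ close to $1$, the five filtered pairs thus lie on the graph of a piecewise affine $F$ with slopes in $(0,1)$. For this $F$, the periodic sequences form an orbit of the algorithm.
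\end{proof}

\subsection{No algorithm has a better linear rate than the preconditioned Forward-Backward methods}
We now assume $\norm S<1$, in place of a lossless connected coupling. Every instance then has a unique solution $a^\star$. An example is the game with pseudo-gradient $F+\eta\,\Id$ and with the shared constraint replaced by the price $\lambda=\max\{0,A\bx-b\}/\mu$, where $\eta,\mu>0$. In this case we subtract $\col(0,\eta\bx,\mu\lambda)$ from $u$ in \eqref{eq:Sgame}, and obtain $\norm a^2-\norm{Sa}^2=2(\beta\norm g^2+\eta\norm\bx^2+\mu\norm\lambda^2)$.

Fix the step sizes $\gamma_i$ and a \emph{schedule}, that is, a partition of $\{1,\dots,p\}$ into consecutive stages $\mc I_1,\dots,\mc I_d$. In each sweep, a \emph{deterministic method} visits the stages in order and queries in parallel the mappings $R_i$ of the current stage. Its queries and its output are arbitrary functions of all the earlier answers. It may be nonlinear and time-varying, with unlimited memory.

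Let $E_i$ be the matrix that selects the $i$-th block, $S_i:=E_iS$ and $L_i:=E_i^\top E_i-S_i^\top S_i$. For $\rho\in(0,1)$ and $w\in\R^p_{>0}$, define
\[
\textstyle P_0:=\frac{\rho^2}{1-\rho^2}\sum_{i=1}^pw_iL_i,\qquad P_j:=P_{j-1}+\sum_{i\in\mc I_j}w_iL_i ,
\]
so that $P_0=\rho^2P_d$. Consider the matrix inequalities, linear in $w$,
\begin{equation}\label{eq:lmi}
\textstyle X_j:=P_{j-1}-\sum_{i\in\mc I_j}w_iS_i^\top S_i\succ0,\qquad j=1,\dots,d .
\end{equation}
Let $\rho_\star$ be the infimum of the $\rho$ for which \eqref{eq:lmi} is feasible. Since $\sum_iL_i=I-S^\top S\succ0$, we have $\rho_\star<1$.

\begin{center}
\begin{minipage}{0.85\columnwidth}
\hrule\smallskip
\textit{Algorithm 2}: One sweep of the optimally preconditioned method
\smallskip\hrule
\[
\textstyle\text{for }j=1,\dots,d:\qquad z\leftarrow z+P_j^{-1}\sum_{i\in\mc I_j}w_iE_i^\top\big(R_i(S_iz)-E_iz\big)
\]
\hrule
\end{minipage}
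\end{center}

\begin{theorem}[Exact optimal rate]\label{th:rate}
Let $\norm S<1$.
\begin{enumerate}[(i)]
\item For every $\rho\in(\rho_\star,1)$, \eqref{eq:lmi} is feasible. With any solution $w$, Algorithm 2 is a $\rho$-contraction in the $P_d$-norm on every instance, with fixed point $a^\star$. If $\mc F=\{1\}$, it is a pFB method.
\item For every $K\ge1$ there is an order $r$ with the following property. For every deterministic method, there is an affine instance of order $r$, with $a^\star\neq0$, on which the output $\hat a$ after $K$ sweeps satisfies $\norm{\hat a-a^\star}\ge\rho_\star^K\norm{a^\star}$.\eos
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:pf2}.
\end{proof}

In particular, $\rho_\star$ and a preconditioner with rate arbitrarily close to it can be computed by bisection on $\rho$.

\section{Convergence Analysis}

\subsection{From the linear test to the preconditioner}\label{sec:pf1}
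In Lemmas \ref{le:bal}--\ref{le:storage}, the coupling is lossless and connected and all algorithms are consistent. Let
\[
Q_0:=I-S^\top S\succeq0,\qquad \mc K:=\ker Q_0,
\]
and let $\Pi_{\mc K}$ and $\Pi_\perp$ be the orthogonal projectors onto $\mc K$ and $\mc K^\perp$. By \eqref{eq:energy}, $\mc K$ corresponds to
\[
\mc S_0:=\{(y,u)\in\mc S: u_i=0\text{ for all }i\in\mc F\}.
\]
In particular, $(Sa)_i=a_i$ for $a\in\mc K$ and $i\in\mc F$. We call $v\in\R^{\nu\times r}$ \emph{balanced} if $\norm{v_i}=\norm{(Sv)_i}$ for all $i$. The columns of a balanced matrix lie in $\mc K$.

\begin{lemma}\label{le:bal}
There is a balanced matrix whose columns span $\mc K$.\eos
\end{lemma}
\begin{proof}
Within this proof, complements refer to the nondegenerate bilinear form $\ip y{u'}+\ip{y'}u$. Losslessness and $\dim\mc S=\nu$ give $\mc S^\perp=\mc S$. Let $\mc W:=\{(y,u):u_i=0,\ i\in\mc F\}$ and $\nu_{\rm b}:=\sum_{i\notin\mc F}\nu_i$, so that $\dim\mc W=\nu+\nu_{\rm b}$.

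Project $\mc S_0=\mc S\cap\mc W$ onto the backward coordinates. The kernel is $\mc S\cap\mc W^\perp=(\mc S+\mc W)^\perp$, which has dimension $\dim\mc S_0-\nu_{\rm b}$. So the image has dimension $\nu_{\rm b}$. On the image, the backward parts of $q$ and $a$ have equal norms, by \eqref{eq:energy}. It is therefore the graph of an orthogonal matrix.

Take $\nu_{\rm b}$ elements of $\mc S_0$ whose backward answers form the standard basis, and add a basis of the kernel. Their answers are the columns of a matrix $v$ that spans $\mc K$. For $i\notin\mc F$, we have $\norm{v_i}^2=\nu_i=\norm{(Sv)_i}^2$. For $i\in\mc F$, we have $v_i=(Sv)_i$.
\end{proof}

First, we extract a weight from the linear test at each point other than $\zeta=1$.

\begin{lemma}\label{le:weights}
Let an algorithm with transfer matrix $H$ pass the linear test. Then its state matrix is Schur, and for every $\zeta\ne1$ with $|\zeta|\ge1$ there is a weight $W_\zeta\succ0$ such that
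\[
W_\zeta-H(\zeta)^*W_\zeta H(\zeta)\succ0 .
\]
Under the normalization $\sum_iw_i=p$, any such weights satisfy $W_\zeta\to I$ as $\zeta\to1$.\eos
\end{lemma}
\begin{proof}
The instance $R=0$ shows that the powers of $\sA$ converge. Since $1$ is not an eigenvalue, $\sA$ is Schur.

Consider the set of the vectors $(\norm{v_i}^2-\norm{(H(\zeta)v)_i}^2)_{i=1}^p$, with $v\in\mathbb C^{\nu\times\nu}$ and $\norm v=1$. It is compact and convex, being a linear image of the positive semidefinite matrices $vv^*$ of unit trace. Suppose that it meets $\R^p_{\le0}$, at some $v$. Then there are complex-linear nonexpansive maps $R_i$, of rank at most one, with $R_i((H(\zeta)v)_i)=v_i$. Separating real and imaginary parts, we obtain a linear instance of order $2\nu$. It has the trajectory
\[
a^k=\zeta^kv,\qquad z^k=\zeta^k(\zeta I-\sA)^{-1}\sB v .
\]
The sequence $a^k$ does not converge, although it is a linear function of $z^k$. This contradicts the linear test.

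Hence the set is strictly separated from $\R^p_{\le0}$. This gives a weight $W_\zeta\succeq0$ with the stated inequality, and the inequality forces $W_\zeta\succ0$. As $\zeta\to1$, every cluster point $W$ of the normalized weights satisfies $W\succeq S^\top WS$. By connectedness, $W=I$.
\end{proof}

At $\zeta=1$, no weight gives a strict inequality unless $\mc K=\{0\}$, so we go to second order. Write $H(e^s)=S+sH_1+s^2H_2+O(|s|^3)$ and define the real matrices
\[
\Gamma:=-S^\top H_1,\qquad Q_1:=\Gamma-\Gamma^\top,\qquad Q_2:=S^\top H_2+H_2^\top S-H_1^\top H_1 .
\]
For real $\tau,\kappa$ and $s=\ii\tau+\kappa\tau^2+O(\tau^3)$, we have
\begin{equation}\label{eq:exp}
I-H(e^s)^*H(e^s)=Q_0+\ii\tau Q_1+\tau^2\big(Q_2+\kappa(\Gamma+\Gamma^\top)\big)+O(\tau^3).
\end{equation}

\begin{lemma}[Hidden symmetry]\label{le:zero}
Let an algorithm with transfer matrix $H$ pass the linear test. Then:
\begin{enumerate}[(a)]
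\item $Q_1\mc K\subseteq\mc K^\perp$, that is, the form $\ip{\cdot}{\Gamma\,\cdot}$ is symmetric on $\mc K$;
\item $\ip v{(Q_2-Q_1^\top Q_0^\dagger Q_1)v}\ge0$ for every balanced $v$;
\item $\ip v{\Gamma v}>0$ for every balanced $v\ne0$.\eos
\end{enumerate}
\end{lemma}
\begin{proof}
(a), (b): Let $v$ be balanced, let $v'$ be any real matrix of the same size, and set
\[
\phi_i(\tau):=\norm{v_i+\ii\tau v_i'}^2-\norm{\big(H(e^{\ii\tau})(v+\ii\tau v')\big)_i}^2 .
\]
Each $\phi_i$ is analytic and vanishes at $0$. It is even, because changing the sign of $\tau$ conjugates both matrices. Thus $\phi_i(\tau)=O(\tau^2)$. With the weights of Lemma \ref{le:weights} at $\zeta=e^{\ii\tau}$, which tend to $1$, we get
\[
\textstyle 0\le\sum_iw_i\phi_i(\tau)=\sum_i\phi_i(\tau)+o(\tau^2).
\]
We expand the last sum by \eqref{eq:exp} with $\kappa=0$. Since $Q_0v=0$ and $Q_1$ is skew, the coefficient of $\tau^2$ gives
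\begin{equation}\label{eq:second}
\ip{v'}{Q_0v'}+2\ip{v'}{Q_1v}+\ip v{Q_2v}\ge0 .
\end{equation}
If the columns of $v'$ range over $\mc K$, the left side is affine in $v'$. So the columns of $Q_1v$ are orthogonal to $\mc K$, and Lemma \ref{le:bal} gives (a). The choice $v'=-Q_0^\dagger Q_1v$ in \eqref{eq:second} gives (b).

(c): For real $s\downarrow0$, each term $\norm{v_i}^2-\norm{(H(e^s)v)_i}^2$ is $O(s)$, and their sum is $2s\ip v{\Gamma v}+O(s^2)$. The weights at $\zeta=e^s$ then show, as above, that $\ip v{\Gamma v}\ge0$ for every balanced $v$.

Suppose that equality holds for some balanced $v\ne0$. Choose orthogonal linear maps $R_i$ on $\R^{\nu_i\times r}$ with $R_i((Sv)_i)=v_i$. Let $\mc N$ be the space of fixed points of $RS$. It contains $v$, and all its elements are balanced. On $\mc N$, the form $\ip\cdot{\Gamma\,\cdot}$ is thus symmetric and positive semidefinite, and it vanishes at $v$. By the Cauchy--Schwarz inequality, for all $\bar v\in\mc N$,
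\[
\ip{\bar v}{RH_1v}=\ip{RS\bar v}{RH_1v}=\ip{S\bar v}{H_1v}=-\ip{\bar v}{\Gamma v}=0 .
\]
A linear nonexpansive map has the same fixed points as its adjoint, so $\mc N^\perp$ is the range of $\Id-RS$. Hence $v'=R(Sv'+H_1v)$ for some $v'$. With $Z:=(I-\sA)^{-1}$, set
\[
a^k:=kv+v',\qquad z^k:=Z\sB a^k-Z^2\sB v .
\]
Then $z^{k+1}=\sA z^k+\sB a^k$. Since $H_1=-\sC Z^2\sB$, we also have $q^k=Sa^k+H_1v$, and so $R(q^k)=a^k$. This is an unbounded trajectory on a linear instance, a contradiction.
\end{proof}

Next, we use the relaxation to turn (b) and (c) into a strict inequality, and we construct the filters. Let $h(\omega):=|1-e^{\ii\omega}|$, so that $h^2=2-2\cos\omega$.

\begin{lemma}\label{le:filter}
Let $T_\theta$ pass the linear test for some $\theta>1$. Then $T$ has a twin with Schur state matrix whose transfer matrix $\tilde G$ satisfies, for some $\varepsilon_0>0$ and all real $\omega$,
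\begin{equation}\label{eq:fdi}
I-\tilde G(e^{\ii\omega})^*\tilde G(e^{\ii\omega})\succeq\varepsilon_0\big(\Pi_\perp+h(\omega)^2I\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $G$ and $H$ be the transfer matrices of $T$ and $T_\theta$. By Lemma \ref{le:weights}, $I+\theta(\sA-I)$ is Schur, hence so is $\sA$. We have $G(e^{\ii\omega})=H(\zeta)$ with $\zeta=1+\theta(e^{\ii\omega}-1)$, and $|\zeta|>1$ for $\omega\in(0,\pi]$. Near $\omega=0$,
\[
\log\zeta=\ii\tau+\kappa\tau^2+O(\tau^3),\qquad \tau:=\theta\omega,\quad\kappa:=\tfrac{\theta-1}{2\theta}>0 .
\]

\emph{Step 1: removing the singularity.} For a weight $\Delta$, of any sign, and $\omega\in(0,\pi]$, define
\[
\Psi(\Delta,\omega):=\Sigma\big(W-G(e^{\ii\omega})^*WG(e^{\ii\omega})\big)\Sigma,\qquad W:=I+h^2\Delta,\quad\Sigma:=\Pi_\perp+h^{-1}\Pi_{\mc K}.
\]
This matrix is affine in $\Delta$. By \eqref{eq:exp}, $Q_0\Pi_{\mc K}=0$ and Lemma \ref{le:zero}(a), its coefficients extend continuously to $\omega=0$. In the decomposition $\mc K\oplus\mc K^\perp$, with each entry compressed to the corresponding subspaces,
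\[
\Psi(\Delta,0)=\begin{bmatrix}\theta^2\big(Q_2+\kappa(\Gamma+\Gamma^\top)\big)+\Delta-S^\top\Delta S&\ \ii\theta Q_1\\ \ii\theta Q_1&Q_0\end{bmatrix}.
\]
The block $Q_0$ is positive definite on $\mc K^\perp$. Its Schur complement is the compression to $\mc K$ of $\hat Q+\Delta-S^\top\Delta S$, where
\[
\hat Q:=\theta^2\big(Q_2-Q_1^\top Q_0^\dagger Q_1+\kappa(\Gamma+\Gamma^\top)\big).
\]

\emph{Step 2: feasibility at $\omega=0$.} We claim that $\Psi(\Delta,0)\succ0$ for some $\Delta$. We may assume $\mc K\ne\{0\}$. Consider the vectors
\[
\Big(\ip v{\hat Qv},\ \big(\norm{v_i}^2-\norm{(Sv)_i}^2\big)_{i=1}^p\Big),
\]
where $v\in\R^{\nu\times\nu}$ has unit norm and columns in $\mc K$. They form a compact convex set. By Lemma \ref{le:zero}(b),(c), this set does not meet the half-line $\R_{\le0}\times\{0\}$. So there is a linear functional that is positive on the set and has a nonnegative first coefficient. By compactness, we may increase this coefficient slightly, and then scale it to $1$. The other coefficients define a weight $\Delta$ such that $\hat Q+\Delta-S^\top\Delta S$ is positive definite on $\mc K$. This proves the claim.

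\emph{Step 3: polynomial weights.} For each $\omega\in[0,\pi]$, consider the convex set
\[
\{\Delta:\ \Psi(\Delta,\omega)\succ0,\ \ I+h^2\Delta\succ0\}.
\]
It is nonempty, by Step 2 if $\omega=0$ and by Lemma \ref{le:weights} otherwise. Each of its elements remains feasible at nearby frequencies. A partition of unity thus gives a continuous feasible selection $\Delta(\omega)$ on $[0,\pi]$. By compactness and the Weierstrass theorem, we can take it to be a polynomial in $\cos\omega$. Then $W(\omega):=I+h^2\Delta(\omega)\succ0$ satisfies $W(0)=I$ and, for some $\varepsilon_1>0$,
\begin{equation}\label{eq:W}
W(\omega)-G(e^{\ii\omega})^*W(\omega)G(e^{\ii\omega})\succeq\varepsilon_1\big(\Pi_\perp+h^2\Pi_{\mc K}\big).
\end{equation}
By complex conjugation and continuity, \eqref{eq:W} holds for all $\omega$.

\emph{Step 4: filters.} By the Fej\'er--Riesz theorem, a positive cosine polynomial equals $|\psi(e^{-\ii\omega})|^2$ for a real polynomial $\psi$ without zeros in the closed unit disc. Since $w_i(0)=1$, after a choice of sign we obtain filters with $w_i(\omega)=|c_i(e^{\ii\omega})|^2$. For $a\in\mathbb C^\nu$ and $\tilde a:=c(e^{\ii\omega})a$, inequality \eqref{eq:W} reads as
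\[
\norm{\tilde a}^2-\norm{\tilde G(e^{\ii\omega})\tilde a}^2\ge\varepsilon_1\big(\norm{\Pi_\perp a}^2+h^2\norm{\Pi_{\mc K}a}^2\big).
\]
Since $h\le2$ and $\norm{c(e^{\ii\omega})-I}=O(h)$, the right side is at least a positive constant times $\norm{\Pi_\perp\tilde a}^2+h^2\norm{\tilde a}^2$. Lemma \ref{le:twin} completes the proof.
\end{proof}

We now return to the time domain. For arbitrary $z$ and $a$, write $z^+:=\sA z+\sB a$, $q:=\sC z+\sD a$, and $u_i:=(q_i-a_i)/\sqrt{2\beta_i}$ for $i\in\mc F$. We seek $P\succ0$, $\varepsilon>0$ and $w_i>0$ such that, for all $z$ and $a$,
\begin{equation}\label{eq:diss}
\norm{z^+}_P^2+\varepsilon\norm{z^+-z}^2+\varepsilon\sum_{i\in\mc F}\norm{u_i}^2\le\norm z_P^2+\sum_{i=1}^pw_i\big(\norm{a_i}^2-\norm{q_i}^2\big).
\end{equation}
If \eqref{eq:diss} holds for vectors, it holds column by column for every order $r$. A twin need not be controllable, and \eqref{eq:fdi} degenerates at $\omega=0$. We therefore give a direct argument instead of invoking the Kalman--Yakubovich--Popov lemma.

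\begin{lemma}\label{le:storage}
If an algorithm has a Schur state matrix and its transfer matrix satisfies \eqref{eq:fdi}, then \eqref{eq:diss} holds with all $w_i=1$, for some $P\succ0$ and $\varepsilon>0$.\eos
\end{lemma}
\begin{proof}
Drive the linear system from $z^0=z$ with a finitely supported input $\mathbf a=(a^k)_{k\ge0}$. Set $a^{-1}:=0$ and
\[
\textstyle[\mathbf a]^2:=\sum_{k\ge0}\big(\norm{\Pi_\perp a^k}^2+\norm{a^k-a^{k-1}}^2\big).
\]
The constants $b_1,b_2,b_3$ below do not depend on $z$ or $\mathbf a$.

Split $q^k$ into the forced response $\bar q^k$ and the free response $\sC\sA^kz$. By Parseval's identity and \eqref{eq:fdi}, $\sum_k(\norm{\bar q^k}^2-\norm{a^k}^2)\le-\varepsilon_0[\mathbf a]^2$. Moreover, $\norm{a^k}\le\sqrt{k+1}\,[\mathbf a]$, hence $\norm{\bar q^k}\le b_1\sqrt{k+1}\,[\mathbf a]$. The free response decays geometrically, so
\begin{equation}\label{eq:b1}
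\textstyle\sum_k\big(\norm{q^k}^2-\norm{a^k}^2\big)\le-\varepsilon_0[\mathbf a]^2+b_2\big([\mathbf a]\norm z+\norm z^2\big).
\end{equation}

The increments $\delta^k:=z^{k+1}-z^k$ satisfy $\delta^0=(\sA-I)z+\sB a^0$ and $\delta^k=\sA\delta^{k-1}+\sB(a^k-a^{k-1})$. By consistency, $q^k=Sa^k-\sC(I-\sA)^{-1}\delta^k$. For $i\in\mc F$, the map $a\mapsto(Sa-a)_i$ vanishes on $\mc K$, so $u_i^k$ is a linear function of $\Pi_\perp a^k$ and $\delta^k$. Since $\sA$ is Schur, it follows that
\begin{equation}\label{eq:b2}
\textstyle\sum_k\big(\norm{\delta^k}^2+\sum_{i\in\mc F}\norm{u_i^k}^2\big)\le b_3\big([\mathbf a]^2+\norm z^2\big).
\end{equation}

Let $\varepsilon:=\varepsilon_0/(2b_3)$. Let $\mc J(z,\mathbf a)$ be the left side of \eqref{eq:b1} plus $\varepsilon$ times the left side of \eqref{eq:b2}, and set $V(z):=\sup_{\mathbf a}\mc J(z,\mathbf a)$. The two bounds show that $V(z)=O(\norm z^2)$. The input $\mathbf a=0$ shows that $V(z)\ge\varepsilon\norm{(\sA-I)z}^2$.

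Since $\mc J$ is a quadratic form, it satisfies the parallelogram identity. Taking suprema, so does $V$. Thus $V(z)=\norm z_P^2$ for some $P\succ0$. Finally, restricting the supremum to inputs with $a^0=a$ gives \eqref{eq:diss}.
\end{proof}

The last lemma separates the forward step from the backward step. It holds for any coupling.

\begin{lemma}\label{le:factor}
An algorithm that satisfies \eqref{eq:diss} is uniformly averaged. If $\mc F=\{1\}$, it is a pFB method.\eos
\end{lemma}
\begin{proof}
Apply \eqref{eq:diss} to the difference of two sweeps on the same instance. The last sum is nonpositive, which proves the first claim.

Let $\mc F=\{1\}$, scale \eqref{eq:diss} so that $w_1=1$, and write $u:=u_1$. The first block row of $\sD$ is zero, so $y_1=C_0z$ for some matrix $C_0$. We can thus use $(z,u,a_2,\dots,a_p)$ as free variables. Define
\[
Y:=(2\beta-\tfrac\varepsilon2)I-C_0P^{-1}C_0^\top .
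\]
By \eqref{eq:energy}, inequality \eqref{eq:diss} becomes
\begin{equation}\label{eq:diss2}
\norm{z^+}_P^2+\varepsilon\norm{z^+-z}^2+\tfrac\varepsilon2\norm u^2\le\norm{z-P^{-1}C_0^\top u}_P^2+\ip u{Yu}+\sum_{i\ge2}w_i\big(\norm{a_i}^2-\norm{q_i}^2\big).
\end{equation}
The choice $z=P^{-1}C_0^\top u$, $a_2=\dots=a_p=0$ shows that $Y\succeq\frac\varepsilon2I$. Set
\[
\Phi:=\diag(P,Y^{-1}),\qquad C:=[\,C_0\ \ I\,],\qquad\xi(z,u):=\col(z,0)-\Phi^{-1}C^\top u .
\]
Then $C\Phi^{-1}C^\top=(2\beta-\frac\varepsilon2)I$. The linear map $\xi$ is a bijection, and $\norm{\xi(z,u)}_\Phi^2$ is the sum of the first two terms on the right of \eqref{eq:diss2}.

Define $\mc V(\xi(z,u)):=\col(z^+,0)$, where $z^+$ is obtained from $(z,u)$ by completing the sweep with the backward calls. The forward step maps $\col(z,0)$ to $\xi(z,M_1(C_0z))$, so the factorization in Definition \ref{def:pfb} holds. Moreover, $\xi-\mc V(\xi)=\col(z-z^+,0)-\Phi^{-1}C^\top u$ is a linear function of $z^+-z$ and $u$. Applying \eqref{eq:diss2} to differences, we conclude that $\mc V$ is averaged in the $\Phi$-norm, with a margin independent of the instance.
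\end{proof}

\smallskip
\textit{Proof of Theorem \ref{th:main}:}
By Lemmas \ref{le:filter}, \ref{le:storage} and \ref{le:factor}, (i) implies (ii), and also (iii) when $\mc F=\{1\}$. We noted after Definition \ref{def:pfb} that (iii) implies (ii).

Assume (ii). Let the twin $\tilde T$ have margin $\bar c$, and fix $\theta\in(1,1+\bar c)$. On any linear instance, $\tilde T_\theta$ is averaged and fixes $0$, so its iterates converge. By Lemma \ref{le:twin}, the states whose stored pairs satisfy $a=R(q)$ form an invariant subspace of $\tilde T$. The map $\pi$ that extracts $z$ from such a state is linear and onto, and $\pi\tilde T=T\pi$. Hence $\pi\tilde T_\theta=T_\theta\pi$, and the iterates of $T_\theta$ converge. This is (i).\hfill$\blacksquare$

\begin{remark}[Symmetry is necessary]
In \cite{BG}, symmetry of $\Phi$ is recommended because it simplifies the analysis. Consider the iteration in \eqref{eq:pfb} with any $\Phi$ that makes it an algorithm of the form \eqref{eq:alg}. For the signals $u_1=0$ and $\bo^{k+1}=e^{sk}\hat\bo$, with $\hat\bo$ complex, \eqref{eq:energy} gives $\norm{a^0}^2-\norm{q^0}^2=2\,\mathrm{Re}\ip{\hat\bo}{(1-e^{-s})\Phi\hat\bo}$. The terms of first order in $s$ show that the form $\Gamma$ on $\mc K$ is $\Phi$, in the coordinates $(\bx,\lambda)$. By Lemma \ref{le:zero}(a), the iteration can pass the linear test only if $\Phi=\Phi^\top$.\eos
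\end{remark}

\subsection{The optimal rate}\label{sec:pf2}
We treat the feasible and the infeasible case of \eqref{eq:lmi} in turn.

\begin{lemma}\label{le:upper}
If $(\rho,w)$ satisfies \eqref{eq:lmi}, then Algorithm 2 has the properties stated in Theorem \ref{th:rate}(i).\eos
\end{lemma}
\begin{proof}
We have $P_j=X_j+\sum_{i\in\mc I_j}w_iE_i^\top E_i\succ0$. Let $z^{(0)}=z$ and let $z^{(j)}$ be the state after stage $j$, for arbitrary answers $a_i$ to the queries $q_i=S_iz^{(j-1)}$. The update says that $z^{(j)}$ minimizes
\[
\textstyle v\mapsto\norm{v-z^{(j-1)}}_{X_j}^2+\sum_{i\in\mc I_j}w_i\norm{E_iv-a_i}^2 .
\]
The minimum value is $m_j=\norm{z^{(j-1)}}_{X_j}^2+\sum_{i\in\mc I_j}w_i\norm{a_i}^2-\norm{z^{(j)}}_{P_j}^2\ge0$. We substitute the definition of $X_j$, sum over $j$ and use $P_0=\rho^2P_d$. This gives
\[
\textstyle\norm{z^{(d)}}_{P_d}^2+\sum_jm_j=\rho^2\norm z_{P_d}^2+\sum_iw_i\big(\norm{a_i}^2-\norm{q_i}^2\big).
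\]
Applied to the difference of two sweeps, this identity proves the contraction. Every stage fixes $a^\star$. Finally, the quadratic form $(1-\rho^2)\norm z_{P_d}^2+\sum_jm_j$ is positive definite in $(z,a)$. Hence \eqref{eq:diss} holds with $P=P_d$, and Lemma \ref{le:factor} applies.
\end{proof}

\begin{lemma}\label{le:lower}
If \eqref{eq:lmi} is infeasible for $\rho\in(0,1)$, then Theorem \ref{th:rate}(ii) holds with $\rho$ in place of $\rho_\star$.\eos
\end{lemma}
\begin{proof}
\emph{Step 1: a dual certificate.} For $v^1,\dots,v^d\in\R^{\nu\times\nu}$ with $\sum_j\norm{v^j}^2=1$, the quantity $\sum_j\ip{v^j}{X_jv^j}$ is a linear function of $w$. Its coefficient vectors form a compact convex set. This set meets $\R^p_{\le0}$. Otherwise, separation would give a solution $w\ge0$ of \eqref{eq:lmi}, and by perturbation a positive one.

Fix $v^1,\dots,v^d$ with nonpositive coefficients, and set $\xi_{kd+j}:=\rho^kv^j$ for $k\ge0$ and $1\le j\le d$. For $i\in\mc I_j$, the coefficient of $w_i$ is $\sum_{l>j}\ip{\xi_l}{L_i\xi_l}-\norm{S_i\xi_j}^2$. Since $\xi_{l+d}=\rho\,\xi_l$, we obtain, for every $t=j+kd$,
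\begin{equation}\label{eq:tail}
\sum_{l>t}\norm{E_i\xi_l}^2\le\sum_{l\ge t}\norm{S_i\xi_l}^2,\qquad
\sum_{l=t+1}^{t+d}\norm{E_i\xi_l}^2\le\sum_{l=t}^{t+d-1}\norm{S_i\xi_l}^2 .
\end{equation}
The second inequality is the first one multiplied by $1-\rho^2$.

Let $\bar t:=(K+1)d+1$. Replace $\xi_{\bar t}$ by $(\sum_{l\ge\bar t}\xi_l\xi_l^\top)^{1/2}$ and all later $\xi_l$ by zero. This does not change the tail sums that start at an index $l\le\bar t$.

\emph{Step 2: the instance.} Let $r:=\nu(\bar t+K+1)$. Let $O_1,\dots,O_{\bar t}\in\R^{r\times\nu}$ have jointly orthonormal columns, to be chosen in Step 3. Set $a^\star:=\sum_l\xi_lO_l^\top\neq0$. For $i\in\mc I_j$, let $t_k:=j+kd$ and
\[
g_k:=\sum_{t_k\le l<t_{k+1}}S_i\xi_lO_l^\top,\qquad g_k':=\sum_{t_k<l\le t_{k+1}}E_i\xi_lO_l^\top,\qquad k=0,\dots,K,
\]
where for $k=K$ both sums run up to $\bar t$ instead. Each of the two families is orthogonal, and $\norm{g_k'}\le\norm{g_k}$ by \eqref{eq:tail}. Omitting the terms with $g_k=0$, define
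\[
R_i(q):=\sum_{l\le j}E_i\xi_lO_l^\top+\sum_{k=0}^K\frac{\ip{g_k}q}{\norm{g_k}^2}\,g_k' .
\]
This mapping is affine, and it is nonexpansive by Bessel's inequality. Since $\ip{g_k}{S_ia^\star}=\norm{g_k}^2$, we have $R_i(S_ia^\star)=E_ia^\star$. Thus $a^\star$ is the solution of the instance.

\emph{Step 3: the resisting oracle.} Number the stages of the run by $t=1,\dots,Kd$. After the method has issued the queries of stage $t$, choose $O_t$ with columns orthogonal to those of the earlier $O_l$ and to the rows of all the queries so far.

A query $q$ to $R_i$ at stage $t_k$ then satisfies $qO_l=0$ for all $l\ge t_k$. Hence $\ip{g_{k'}}q=0$ for $k'\ge k$, and $R_i(q)$ depends only on $O_1,\dots,O_{t_k}$. So the answer can be given at once, and it agrees with the final instance.

After the output $\hat a$ is known, choose the remaining $O_l$ in the same way, and also orthogonal to the rows of $\hat a$. This is possible, since the queries and the output have $\nu(K+1)$ rows in total. Then $(a^\star-\hat a)O_l=\xi_l$ for $l>Kd$, and
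\[
\textstyle\norm{\hat a-a^\star}^2\ge\sum_{l>Kd}\norm{\xi_l}^2=\rho^{2K}\norm{a^\star}^2 .
\]
\end{proof}

\smallskip
\textit{Proof of Theorem \ref{th:rate}:}
The set of feasible $\rho$ is open. So either $\rho_\star=0$ and (ii) is trivial, or \eqref{eq:lmi} is infeasible at $\rho_\star$ and (ii) follows from Lemma \ref{le:lower}.

Let $\rho\in(\rho_\star,1)$, and take a feasible $\rho'<\rho$. By Lemma \ref{le:upper}, Algorithm 2 for $\rho'$, started at $0$, has error $O((\rho')^K)\norm{a^\star}$, with a constant independent of the instance and of its order. If \eqref{eq:lmi} were infeasible at $\rho$, this would contradict Lemma \ref{le:lower} for large $K$. Hence it is feasible, and Lemma \ref{le:upper} gives (i).\hfill$\blacksquare$

\section{Conclusion}
Up to an arbitrarily small relaxation and to scalar filters around each operator, every consistent splitting algorithm that converges on the linear instances of the KKT inclusion is a preconditioned forward-backward method. On strongly monotone problems, no deterministic method with the same oracles and schedule has a better worst-case linear rate than this class. It remains open how long the filters must be, and whether the linear test alone, without relaxation, guarantees a nonexpansive twin with finite memory.

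\end{document}
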